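# The Error Floor of Shallow Recognition Models with Bounded Readouts in Overcomplete Beta Process Factor Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational sparse auto-encoder for beta process factor analysis reads the factor scores linearly from one hidden layer. We study how accurate such a recognition model can be. Consider a linear decoder with Gaussian scores and $K$ random unit atoms in $\mathbb R^D$, where $2D\le K\le\mathrm{poly}(D)$ and $\lambda\le D$ atoms are active on average. Take any one-hidden-layer network with activations bounded by one and readout weights of $\ell_1$ norm at most $S$, where $D\le S\le e^{c\lambda}$. We prove that its mean squared error on each active score is at least
$$c\,(\lambda/D)^{5/2}(\log S)^{-3/2},$$
whatever its width and input weights, and however small the noise.

Three further results hold at low noise when $\log^2D\le\lambda\le D/\log^2D$. The bound is attained up to powers of $\log D$, both at polynomial size and for $\log S$ up to order $\min\{\lambda,(D/\lambda)^{1/5}\}$. At $\lambda=D^{1/4}$, matching two hidden layers of width $6K$ requires $\log S\ge cD^{1/4}/\log^2D$. Finally, if such a shallow model opens at most $cD/\log D$ gates in expectation on every input, its variational gap is polynomial in the inverse noise level.

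## 1. Introduction

Beta Process Factor Analysis (BPFA) writes each observation as a combination of a few atoms from a large dictionary (Paisley & Carin, 2009). When atoms outnumber dimensions, they cannot be orthogonal. The score of one factor can then be found only after the other active factors have been explained away, which conjugate inference does by iteration.

The Variational Sparse Auto-Encoder (VSAE) of Anonymous (n.d.) replaces this iteration with a *recognition model*, following Kingma & Welling (2013). One shared $\tanh$ layer feeds readouts for the means of the scores, their variances and the binary gates. The scalability of the method depends on this single pass being accurate. We ask whether it can be, already when the decoder is linear and known.

The loss caused by a recognition model is called the amortization gap (Cremer et al., 2018). For sparse codes, O'Neill et al. (2025) prove that it is non-zero when the encoder is a linear map followed by a coordinatewise non-linearity, and they report that adding a hidden layer helps. Vafaii et al. (2026) give a two-atom obstruction for the same kind of encoder, and Garg et al. (2026) prove worst-case dimension bounds for linear probes. These lower bounds do not allow a hidden layer. The closest work is that of Bamberger et al. (2023), who show that no ReLU network with one hidden layer has small relative error on all sparse vectors. Their argument needs accuracy at every scale at once, and gives no bound on the mean squared error.

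A lower bound on the mean squared error has to be quantitative, because one hidden layer is a universal approximator. Exponential lower bounds for such networks are known for specially constructed targets (Eldan & Shamir, 2016; Daniely, 2017). Here the target and the input distribution are both dictated by the statistical model. Like Daniely, and unlike Eldan and Shamir, we need a bound on the weights.

This paper makes four contributions. (*i*) We prove an error floor for shallow recognition models with bounded readouts, under a spreading condition that random overcomplete dictionaries satisfy. (*ii*) We show that both of its exponents are sharp at low noise, over a stated range of sizes. (*iii*) We deduce a stretched-exponential separation between one and two hidden layers. (*iv*) We show that no sparse choice of gates repairs the variational bound at very low noise.

## 2. Background

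Given atoms $w_i\in\mathbb R^D$ with $\|w_i\|\le1$ and weights $\xi_i\in(0,1)$, BPFA generates
$$x=Wu+\sigma\epsilon,\qquad u=z\odot v,\qquad z_i\sim\mathcal N(0,1),\quad v_i\sim\mathrm{Ber}(\xi_i),\quad \epsilon\sim\mathcal N(0,I_D),\tag{1}$$
with all variables independent and $\sigma\ge0$. There may be countably many atoms, as in a draw from a beta process, provided that $\lambda=\sum_i\xi_i<\infty$. Let $A=\{i:v_i=1\}$ be the active set. We write $\mathbb E_j$ and $\|\cdot\|_j$ for the expectation and the $L^2$ norm given $v_j=1$.

The VSAE truncates the process to $K$ atoms and integrates out the weights, which gives $\xi_i=\rho=\lambda/K$. The *random model* is this case with independent uniform unit atoms and
$$2D\le K\le D^\kappa,\qquad 1\le\lambda\le D,\qquad \tau=\sqrt{\lambda/D}.$$
The number $\tau$ is the typical size of the interference $\langle w_j,Wu\rangle-u_j$. The exponent $\kappa$ is fixed, constants $c,C>0$ depend only on $\kappa$ unless stated otherwise, and $D$ is sufficiently large. Networks may depend on $W$ and on all parameters.

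In the random model, the risk of a mean readout $\mu:\mathbb R^D\to\mathbb R^K$ is
$$R(\mu)=\frac1\lambda\,\mathbb E\|\mu(x)\odot v-u\|^2=\frac1K\sum_j\|\mu_j(x)-z_j\|_j^2 .$$
The output is multiplied by the true gates, so errors on inactive factors cost nothing.

## 3. Shallow Recognition Models

### 3.1. Size of a Readout

The mean readout of the VSAE has the form
$$\mu_j(x)=b_j+\sum_k c_{jk}\tanh(\langle a_k,x\rangle+b'_k).\tag{2}$$
Its *readout norm* is $\max_j(|b_j|+\sum_k|c_{jk}|)$.

Our lower bounds cover a larger class. An *$m$-feature* is a measurable function of the projection of $x$ onto a subspace of dimension at most $m$. We say that $\mu_j$ has *$m$-size* at most $S$ if it is a finite sum of $m$-features $\phi_k$ with $\sum_k\|\phi_k\|_j\le S$.

The $1$-size of (2) is at most its readout norm, for any width and input weights. For ReLU units, the size is at most a polynomial in $D$, $\lambda$, $\sigma$, the width and the largest weight. Larger $m$ covers products of units, and also ensembles of arbitrarily deep networks whose first layers have at most $m$ units.

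### 3.2. The Error Floor

Let $0<r\le1$, $0<\delta\le1/2$ and $m\ge1$. The model is *$(r,m,\delta)$-spread at $j$* if, for every subspace $E$ of dimension at most $m$,
$$\mathbb P\Big(\sum_{i\ne j}v_i\langle a,w_i\rangle^2\ge r^2\|a\|^2\ \text{ for all }a\in E\Big)\ge1-\delta.\tag{3}$$
That is, any few directions fixed in advance are likely to receive interference of size $r$. The condition is preserved when atoms are added or weights are raised.

**Theorem 1 (Error Floor).** *Suppose that (1) is $(r,m,\delta)$-spread at $j$ and that $\mu_j$ has $m$-size at most $S$. Then, for every $\sigma\ge0$ and every integer $n\ge1$,*
$$\|\mu_j(x)-z_j\|_j\ \ge\ \frac{r^{5/2}}{6\,n^{3/4}}-S\big(\sqrt\delta+\sqrt\lambda\,2^{-n/2}\big).$$

All proofs are in the supplement. The idea is that a function of $Wu$ is constant along the null space of $W$, while $u_j$ is not. For a smooth prior, integration by parts turns this into the van Trees inequality (Gill & Levit, 1995). The spike at zero has infinite Fisher information, so that inequality is void here.

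A single hidden unit, however, sees each factor through Gaussian interference. It cannot distinguish the derivative of the spike from a signed measure on the slab with the same first $n$ moments. This substitution gives a surrogate score of finite variance that is almost orthogonal to every hidden unit. The last step is the correlation argument used for threshold circuits (Hajnal et al., 1993).

### 3.3. Random Dictionaries

**Theorem 2 (Floor for Random Atoms).** *In the random model, the following holds with probability at least $1-e^{-cD}$ over $W$. Let $\sigma\ge0$, $1\le m\le c\lambda/\log D$ and $D\le S\le e^{c\lambda}$. For every $j$ and every $\mu_j$ of $m$-size at most $S$,*
$$\|\mu_j(x)-z_j\|_j^2\ \ge\ \frac{c\,\tau^5}{(\log S)^{3/2}}.$$

Informally, a fraction $\tau$ of the active scores lie below the interference level, and each has squared size about $\tau^2$. Their total energy $\lambda\tau^3$ is not explained away. A fraction $1/D$ of it leaks onto each other atom, which gives $\tau^5$.

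The theorem concerns representation, so it applies to every training scheme, including the noisy training proposed for the VSAE.

## 4. Sharpness and Depth

In this section and the next, we work in the random model with $\log^2D\le\lambda\le D/\log^2D$. For each choice of the parameters, each statement holds with probability at least $1-2/D$ over $W$.

### 4.1. Attaining the Floor

**Theorem 3 (Matching Upper Bounds).** *Let $\sigma\le\tau^3$.*

*(a) Some network (2) with width and readout norm at most $D^C$ has $R(\mu)\le C\tau^5\log^{3/2}D$.*

*(b) If $C\log^2D\le\log S\le c\min\{\lambda,(D/\lambda)^{1/5}\}$, then some network (2) with width and readout norm at most $S$ has*
$$R(\mu)\le\frac{C\,\tau^5\log^9D}{(\log S)^{3/2}}.$$

Thus neither exponent in Theorem 2 can be improved. Up to logarithms and within the range of (b), risk $\varepsilon$ requires, and is achieved with, $\log S\approx(\tau^5/\varepsilon)^{2/3}$.

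### 4.2. Additional Hidden Layers

Unrolled thresholding (Gregor & LeCun, 2010) converges geometrically in depth under coherence conditions (Chen et al., 2018). The first part of the next theorem is an average-case version of that fact. The separations are the new part.

**Theorem 4 (Depth Separation).** *For $\sigma\le\tau$ and $1\le L\le D$, some ReLU network with $L$ hidden layers of width $6K$ and weights $O(D)$ has*
$$R(\mu)\le(C\tau^2\log D)^{L+1}+C\sigma^2\log D+D^{-5}.$$
*Suppose that another readout has risk at most this bound, and that its coordinates have $1$-size at most $S$.*

*(a) If $\lambda=D^{1/4}$, $\sigma\le\tau^3$ and $L=2$, then $S\ge\exp(cD^{1/4}/\log^2D)$.*

*(b) If $\lambda=D^{1-\zeta}$ for a fixed $\zeta\in(0,1)$, $\sigma\le D^{-2}$ and $L=\lceil3/\zeta\rceil$, then $S\ge\exp(cD^{1-\zeta})$.*

## 5. The Variational Gap

The VSAE uses $q(z,v|x)=q(z|x)q(v|x)$. The first factor is a diagonal Gaussian with mean $\mu(x)$, and the second is $\mathrm{Ber}(\pi(x))$. The gates might hide a bad readout by closing whenever it errs. To account for this, we let $\pi$ and the variances be arbitrary measurable functions.

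Put $s=c_0D/\log D$ for a small constant $c_0$, and call $q$ *sparse* if $\sum_i\pi_i(x)\le s$ for all $x$. This budget is much larger than $\lambda$. The expected difference between $\log p(x)$ and its variational lower bound is
$$\Delta(q)=\mathbb E\,D_{KL}\big(q(z,v|x)\,\|\,p(z,v|x)\big).$$

**Theorem 5 (Variational Gap).**

*(a) If $0<\sigma\le D^{-C}$, then every sparse $q$ whose means $\mu_j$ have $1$-size at most $e^{c\lambda}$ satisfies $\Delta(q)\ge\sigma^{-1/3}$.*

*(b) If $\sigma=D^{-\nu}$ for a fixed $\nu\ge1$, then some sparse $q$ satisfies $\Delta(q)\le C_\nu D$. Its mean is a ReLU network of width $6K$ and depth $O(\nu\log D)$.*

For large $\nu$, the gap in (a) is therefore caused by the shallow network rather than by the factorized family. Some budget on the gates is needed. A linear readout that always opens $D$ independent atoms and inverts them, with variances $\sigma^2$, has gap at most $D\log(1/\sigma)+O(1)$ as $\sigma\to0$ with $W$ fixed.

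## 6. Conclusion and Future Work

With bounded readouts and a random overcomplete dictionary, one hidden layer cannot finish explaining away. Its error floor decreases only with the logarithm of its size. At low noise, when $\lambda/D$ is polynomially small, a second layer passes the floor of all polynomial-size shallow networks.

We have not proved a bound in terms of width alone. Our lower bounds also keep the decoder linear and equal to the true one. They do not cover the continuous approximation in the VSAE, where real-valued gates can themselves carry amplitude. These three cases remain open.

## References

Anonymous. Scalable variational inference for non-linear beta process factor analysis. Manuscript submitted to ICML, n.d.

Bamberger, S., Heckel, R., and Krahmer, F. Approximating positive homogeneous functions with scale invariant neural networks. arXiv:2308.02836, 2023.

Barron, A. R. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3), 1993.

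Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2), 2011.

Chen, X., Liu, J., Wang, Z., and Yin, W. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. In *NeurIPS*, 2018.

Cremer, C., Li, X., and Duvenaud, D. Inference suboptimality in variational autoencoders. In *ICML*, 2018.

Daniely, A. Depth separation for neural networks. In *COLT*, 2017.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

Eldan, R. and Shamir, O. The power of depth for feedforward neural networks. In *COLT*, 2016.

Garg, N., Kleinberg, J., and Peng, K. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

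Gregor, K. and LeCun, Y. Learning fast approximations of sparse coding. In *ICML*, 2010.

Hajnal, A., Maass, W., Pudlák, P., Szegedy, M., and Turán, G. Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 46(2), 1993.

Kingma, D. P. and Welling, M. Auto-encoding variational Bayes. arXiv:1312.6114, 2013.

O'Neill, C., Gumran, A., and Klindt, D. Compute optimal inference and provable amortisation gap in sparse autoencoders. In *ICML*, 2025.

Paisley, J. and Carin, L. Nonparametric factor analysis with beta process priors. In *ICML*, 2009.

Vafaii, H., Rao, T., Chanin, D., et al. Inference and learning in sparse autoencoders as natural gradient flow. arXiv:2610.07389, 2026.

Venturi, L., Jelassi, S., Ozuch, T., and Bruna, J. Depth separation beyond radial functions. *Journal of Machine Learning Research*, 23, 2022.

Wand, M. P. and Schucany, W. R. Gaussian-based kernels. *Canadian Journal of Statistics*, 18(3), 1990.

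# Supplementary Material

## A. Proof of Theorem 1

The first lemma uses a higher-order Gaussian kernel (Wand & Schucany, 1990) and the Hermite calculation familiar from moment matching (Cai & Low, 2011). Let $Z,N$ be independent standard normal variables.

**Lemma A.** *For $0<r\le1$ and $n\ge1$, there is a function $g$ with*
$$\mathbb Eg(Z)=0,\qquad \mathbb Eg(Z)^2\le8n^{3/2}r^{-3},\qquad \sup|g|\le Cn^2r^{-2},$$
*and with the following property. For $0\le\beta\le1/r$, the variable $\Psi_\beta(N)=\mathbb E_Z[g(Z)e^{\beta ZN-\beta^2Z^2/2}]$ satisfies*
$$\|\Psi_\beta(N)-\beta N\|_{L^2}\le2n^{3/4}r^{-1}2^{-n/2}.$$

*Proof.* Let $\gamma$ be the standard normal density, let $h_k$ be the orthonormal Hermite polynomials, and put $P=\sum_{k\le n}h_k'(0)h_k$. We have $h_k'=\sqrt k\,h_{k-1}$, $h_{2k+1}(0)=0$ and $h_{2k}(0)^2=4^{-k}\binom{2k}k\le(2k+1)^{-1/2}$. Hence $\mathbb EP(N)^2\le n^{3/2}$.

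Set $\alpha=r/2$ and $g(t)=\alpha^{-2}P(t/\alpha)\gamma(t/\alpha)/\gamma(t)$. A change of variables gives
$$\mathbb E[g(Z)f(Z)]=\alpha^{-1}\mathbb E[P(N)f(\alpha N)].$$
This equals $f'(0)$ when $f$ is a polynomial of degree at most $n$. So the moments $m_k=\mathbb E[g(Z)Z^k]$ vanish for $k\le n$, except that $m_1=1$. By Cauchy–Schwarz and $\mathbb EN^{2k}\le2^kk!$,
$$m_k^2\le n^{3/2}\alpha^{2k-2}2^kk!\,.$$
The inequality $\gamma(t)\le\gamma(\alpha t)$ gives $\mathbb Eg(Z)^2\le\alpha^{-3}n^{3/2}$. Cramér's inequality $|h_k(t)|\le1.09\,e^{t^2/4}$ and $\alpha\le1/2$ give the bound on $\sup|g|$.

Finally, $e^{\beta tN-\beta^2t^2/2}=\sum_k(\beta t)^kh_k(N)/\sqrt{k!}$ has $L^2$ norm $e^{\beta^2t^2/2}$. This norm is integrable against $|g|\gamma$, because $\alpha\beta\le1/2$. We may therefore integrate term by term:
$$\mathbb E(\Psi_\beta(N)-\beta N)^2=\sum_{k>n}\frac{\beta^{2k}m_k^2}{k!}\le\frac{n^{3/2}}{\alpha^2}\sum_{k>n}2^{-k}.\qquad\square$$

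For the rest of this section, all probabilities are conditional on $v_j=1$.

**Step 1: a null vector.** By (3), $\Sigma=\sum_{i\ne j}\xi_iw_iw_i^\top\succeq(r^2/2)I$. Put $c_j=1$ and $c_i=-\xi_iw_i^\top\Sigma^{-1}w_j$ for $i\ne j$. Then
$$\sum_ic_iw_i=0,\qquad\sum_{i\ne j}\frac{c_i^2}{\xi_i}=w_j^\top\Sigma^{-1}w_j\le\frac2{r^2},\qquad\sum_{i\ne j}|c_i|\le\frac{\sqrt{2\lambda}}r,\tag{4}$$
the last by Cauchy–Schwarz. In particular, $\sum_ic_i^2\le3/r^2$.

**Step 2: the surrogate score.** Define $T=T_0+T_1$, where
$$T_0=\sum_{i\in A}c_iz_i,\qquad T_1=\sum_{i\in A\setminus\{j\}}c_i\frac{1-\xi_i}{\xi_i}\,g(z_i).$$
Then $\mathbb E_j[Tz_j]=1$. Given $A$, the terms within each sum are independent and centered. Hence $\|T_0\|_j^2\le3r^{-2}$ and $\|T_1\|_j^2\le16n^{3/2}r^{-5}$, so
$$\|T\|_j\le M:=6n^{3/4}r^{-5/2}.$$
We claim that every $m$-feature $\phi$ satisfies
$$|\mathbb E_j[T\phi]|\le M\big(\sqrt\delta+\sqrt\lambda\,2^{-n/2}\big)\|\phi\|_j.\tag{5}$$
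Summing (5) over the features of $\mu_j$ proves the theorem, because
$$M\|z_j-\mu_j\|_j\ge\mathbb E_j[T(z_j-\mu_j)]=1-\mathbb E_j[T\mu_j].$$

**Step 3: removing atypical supports.** Let $\phi$ depend on the projection onto $E$. Let $b_i$ be the projection of $w_i$, and put $Y=\sum_{i\in A}z_ib_i$. Averaging $\phi$ over $\epsilon$ preserves $\mathbb E_j[T\phi]$ and does not increase $\|\phi\|_j$. So we may assume that $\phi=\phi(Y)$.

Let $\mathcal G$ be the family of finite supports containing $j$ on which the event in (3) holds. Define
$$T'=T_0\mathbf 1\{A\in\mathcal G\}+\sum_{i\in A\setminus\{j\}}c_i\frac{1-\xi_i}{\xi_i}g(z_i)\mathbf 1\{A\setminus\{i\}\in\mathcal G\}.$$
Write $p_I=\mathbb P(A=I)$. For $j\in I$ and $i\notin I$,
$$p_{I\cup\{i\}}\,(1-\xi_i)/\xi_i=p_I.\tag{6}$$
The first part of $T-T'$ has squared norm at most $\delta\sum_ic_i^2\le3\delta r^{-2}$. By conditional independence and (6), the second has squared norm
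$$\mathbb Eg(Z)^2\sum_{i\ne j}c_i^2\frac{1-\xi_i}{\xi_i}\,\mathbb P(i\notin A,\ A\notin\mathcal G)\le16\delta n^{3/2}r^{-5}.$$
Thus $\|T-T'\|_j\le M\sqrt\delta$.

**Step 4: cancellation on typical supports.** Given $A=I\in\mathcal G$, the vector $Y$ is centered Gaussian on $E$, with covariance $V_I\succeq r^2I_E$. For every atom $i$, put
$$\partial_i(I)=\mathbb E[\phi(Y)\,b_i^\top V_I^{-1}Y\mid A=I].$$
By (4), $\sum_ic_i\partial_i(I)=0$.

If $i\in I$, Gaussian regression gives $\partial_i(I)=\mathbb E[\phi(Y)z_i\mid A=I]$.

If $i\notin I$, write $b_i^\top V_I^{-1}Y=\beta N$, where $\beta^2=b_i^\top V_I^{-1}b_i\le r^{-2}$. The likelihood ratio of $Y+tb_i$ with respect to $Y$ is $e^{\beta tN-\beta^2t^2/2}$. Hence, with $Z$ independent of $Y$,
$$\tilde\partial_i(I):=\mathbb E[g(Z)\phi(Y+Zb_i)\mid A=I]=\mathbb E[\phi(Y)\Psi_\beta(N)\mid A=I].$$
Lemma A now gives
$$|\tilde\partial_i(I)-\partial_i(I)|\le2n^{3/4}r^{-1}2^{-n/2}\,\mathbb E[\phi^2\mid A=I]^{1/2}.$$

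Reindexing the second part of $T'$ by (6), we obtain
$$\mathbb E_j[T'\phi]=\sum_{I\in\mathcal G}p_I\Big(\sum_{i\in I}c_i\partial_i(I)+\sum_{i\notin I}c_i\tilde\partial_i(I)\Big)=\sum_{I\in\mathcal G}p_I\sum_{i\notin I}c_i\big(\tilde\partial_i(I)-\partial_i(I)\big).$$
The series defining $T'$ converge in $L^2$, and the displayed sums converge absolutely by (4). By (4) and Jensen's inequality, the right side is at most $M\sqrt\lambda\,2^{-n/2}\|\phi\|_j$ in absolute value. Together with Step 3, this proves (5). $\square$

## B. Proof of Theorem 2

We use the following result (Davidson & Szarek, 2001, Theorem II.13).

**(G)** For $N\ge k$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$.

Write $w_i=g_i/\|g_i\|$ with standard Gaussian vectors $g_i$. Let $c_1\le0.01$ be a small absolute constant. Apply (G) with $t=\sqrt K/8$, and take a union bound over the at most $(e/c_1)^{c_1K}$ sets $I$ with $|I|\le c_1K$. With probability $1-e^{-cD}$, we get $\max_i\|g_i\|^2\le4D$ and, for all such $I$ and all unit vectors $a$,
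$$\sum_i\langle a,g_i\rangle^2\le4K,\qquad\sum_{i\notin I}\langle a,g_i\rangle^2\ge K/64 .$$

Fix such a dictionary, an index $j$ and a unit vector $a$. At most $c_1K/2$ terms $\langle a,g_i\rangle^2$ exceed $8/c_1$. Discard these terms and the term $j$. The remaining terms are bounded by $8/c_1$ and sum to at least $K/64$. Chernoff's bound gives
$$\mathbb P\Big(\sum_{i\ne j}v_i\langle a,g_i\rangle^2<\lambda/128\Big)\le e^{-c_2\lambda}.$$

The square root of this sum is $2\sqrt K$-Lipschitz in $a$. Take a union bound over a net of $(C\sqrt K)^m$ points on the unit sphere of $E$. For $m\le c\lambda/\log D$, the sum is at least $\lambda/512$ on the whole sphere, except with probability $e^{-c_2\lambda/2}$. So (3) holds with $r^2=\tau^2/2048$ and $\delta=e^{-c_2\lambda/2}$.

Take $n=\lceil16\log S\rceil$. If $D\le S\le e^{c_2\lambda/20}$, then
$$S\big(\sqrt\delta+\sqrt\lambda\,2^{-n/2}\big)\le2S^{-4}\le\frac1{2M},\tag{7}$$
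since $M\le CD^{5/4}(\log S)^{3/4}$. Theorem 1 gives $\|\mu_j-z_j\|_j\ge1/(2M)$, as required. $\square$

## C. Thresholding and the Proof of Theorem 4

From now on, $\ell=\log D$ and $\ell^2\le\lambda\le D/\ell^2$. Put
$$B=W^\top W-I,\qquad \epsilon'=\sigma W^\top\epsilon,\qquad y=W^\top x=u+Bu+\epsilon'.$$
A *threshold* $\eta_\theta$ is a $C$-Lipschitz function that vanishes on $[-\theta,\theta]$ and satisfies $|\eta_\theta(t)|\le|t|$ and $|\eta_\theta(t)-t|\le2\theta$. For a parameter $\Lambda$ and a large constant $C_1$, define
$$\theta_{-1}=1,\quad\theta_t=C_1\sqrt\Lambda\,(\tau\theta_{t-1}+\sigma),\qquad y^0=y,\quad y^{t+1}=y-B\eta_{\theta_t}(y^t).$$
With $d^{-1}=u$ and $d^t=u-\eta_{\theta_t}(y^t)$, we have
$$y^t-u=Bd^{t-1}+\epsilon'.\tag{8}$$

**Lemma B.** *Let $\ell\le\Lambda\le\lambda$, $\sigma\le\tau$ and $1\le L\le D$. With probability at least $1-1/D$ over $W$, there is an event $\mathcal E$ of conditional probability at least $1-e^{-\Lambda}$ on which:*

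1. *$|A|\le C\lambda$, $\ \|u\|+\|x\|\le C\sqrt\lambda$, $\ \|B_{AA}\|\le C\tau$ and $\|\epsilon'\|_\infty\le C\sigma\sqrt\Lambda$.*
2. *For $0\le t\le L$, we have $|y_i^t|\le\theta_t$ off $A$ and $\|y_A^t-u_A\|\le\sqrt\lambda\,\theta_t$. Moreover, $d^t$ is supported on $A$, with $\|d^t\|\le C\sqrt\lambda\,\theta_t$.*
3. *$\|y-u\|_\infty\le\theta_0$ and $\|y-y^1\|_\infty\le C\tau\sqrt\Lambda$.*

*Proof.* Work first under the joint law of the dictionary and the data. We impose $D^{O(1)}$ conditions. Each fails with probability $O(e^{-C'\Lambda})$, where $C'$ can be made as large as needed by enlarging $C$. The total failure probability is then at most $e^{-2\Lambda}$, and Markov's inequality gives the conditional statement.

Binomial and Gaussian tail bounds control $|A|$, $\|u\|$ and $\|\epsilon'\|_\infty$ as stated. They also give $\|u\|_\infty\le C\sqrt\Lambda$ and $\|\epsilon\|\le C\sqrt D$. By (G) with $t=C\sqrt\lambda$, the singular values of $(g_i)_{i\in A}$, and hence its column norms, lie in $\sqrt D(1\pm C\tau)$. Thus $\|B_{AA}\|\le C\tau$ and $\|W_A\|\le2$. This proves item 1.

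If a vector $X$ is independent of $w_i$, concentration on the sphere lets us impose
$$|\langle w_i,X\rangle|\le C\|X\|\sqrt{\Lambda/D}.\tag{9}$$

For item 2, run the recursion on the coordinates in $A$ alone, and call its errors $\tilde d^t$. Given $A$, these are independent of each $w_i$ with $i\notin A$. Impose (9) for these $i$ and all $X=W_A\tilde d^t$ with $-1\le t<L$.

Suppose that $d^{t-1}$ is supported on $A$, agrees there with $\tilde d^{t-1}$, and has norm at most $C\sqrt\lambda\,\theta_{t-1}$. This is true for $t=0$. For large $C_1$, (8) and (9) give $|y^t_i|\le\theta_t$ off $A$, while (8) and item 1 give $\|y_A^t-u_A\|\le\sqrt\lambda\,\theta_t$. So $d^t$ is supported on $A$ and agrees with $\tilde d^t$. Its norm is at most $(\sqrt\lambda+2\sqrt{|A|})\theta_t$. The resulting constant does not depend on $C_1$, which closes the induction.

For item 3, put $x^{(i)}=x-u_iw_i$, which is independent of $w_i$. Since $y_i-u_i=\langle w_i,x^{(i)}\rangle$, the first bound follows from (9). By item 2,
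$$y_i-y_i^1=\sum_{k\in A\setminus\{i\}}\langle w_i,w_k\rangle\,\eta_{\theta_0}(y_k).$$
Replacing each $y_k$ by $\langle w_k,x^{(i)}\rangle$ changes this sum by at most $C|u_i|\,\|B_{AA}\|^2\le C\tau^2\sqrt\Lambda$. The new sum is $\langle w_i,X\rangle$, where $X$ is independent of $w_i$ and $\|X\|\le4\|x^{(i)}\|\le C\sqrt\lambda$. Apply (9) once more. $\square$

*Proof of Theorem 4.* Use soft thresholds and $\Lambda=C\ell$. Then $C_1\tau\sqrt\Lambda\le1/2$, so
$$\theta_t\le(C_1\tau\sqrt\Lambda)^{t+1}+2C_1\sigma\sqrt\Lambda.\tag{10}$$
Clip the output of each threshold to $[-D,D]$, which changes nothing on $\mathcal E$. A clipped threshold takes four ReLUs, and carrying $y_i$ forward takes two. Hence $\mu=y^L$ has the stated architecture.

The event $\mathcal E$ contributes at most $\theta_L^2$ to the risk. We always have $\|\mu\|\le D^{O(1)}(1+\|x\|)$. So, by Cauchy–Schwarz, the complement contributes at most $D^{-5}$ when the constant in $\Lambda$ is large. This proves the risk bound.

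In (a), the bound is $O(\tau^6\ell^3)$ and $\tau^{-2/3}=D^{1/4}$. It lies below the floor of Theorem 2 at $\log S=cD^{1/4}/\ell^2$, for small $c$. In (b), the bound is $O(D^{-3})$, whereas the floor at $S=e^{c\lambda}$ is at least $cD^{-5/2}$. $\square$

## D. Proof of Theorem 3

Let $\mathcal A$ consist of the functions on the ball $\|x\|\le D$ of the form $\int e^{\mathrm i\langle a,x\rangle}d\varrho(a)$, with norm $\inf\int(1+\|a\|)\,d|\varrho|$. This norm is submultiplicative.

Theorem 1 of Barron (1993) has the following consequence. Let $F$ be real with $\|F\|_{\mathcal A}\le Q$, and fix a probability measure on the ball. For every $N$, some $\tanh$ network with $N$ units and readout norm at most $3DQ$ approximates $F$ with mean squared error at most $(2DQ)^2/N$.

**Lemma C.** *Let $F_1,\dots,F_K$ be real with $\|F_j\|_{\mathcal A}\le Q$, where $Q\ge D$. If $\Lambda\ge C\log Q$ in Lemma B, then some network (2) with width and readout norm at most $Q^C$ satisfies*
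$$R(\mu)\le\frac2\lambda\,\mathbb E\big[\|F_A-u_A\|^2;\mathcal E\big]+D^{-5}.$$

*Proof.* On $\mathcal E$, the input lies in the ball. Apply Barron's theorem to each $F_j$, under the law of $x$ given $\mathcal E$, with squared error $D^{-6}/K$. The network is bounded everywhere by its readout norm. So the complement of $\mathcal E$ contributes at most $Q^{O(1)}e^{-\Lambda/2}$. $\square$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and satisfies $|\chi^{(k)}|\le C^{k+1}(k!)^2$. The usual construction from $e^{-1/t}$ has these properties. Integration by parts gives
$$\psi(t):=t\chi(t)=\int\hat\psi(\omega)e^{\mathrm i\omega t}d\omega,\qquad|\hat\psi(\omega)|\le Ce^{-c\sqrt{|\omega|}}.$$
We use the thresholds $\eta_\theta(t)=t-\theta\psi(t/\theta)$ and Lemma B with $L=1$.

The functions $y_i$, $\chi(y_i/\theta_0)$ and $\eta_{\theta_0}(y_i)$ have $\mathcal A$-norm at most $D^C$. Indeed, on the ball each equals $f(\langle w_i,x\rangle)$, where $f$ is supported on $[-2D,2D]$, and $f$ and its first three derivatives are bounded by $D^{O(1)}$. A bound $D^C$ then also holds for $y_i^1$. These exponents do not depend on $\Lambda$, because $D^{-1}\le\theta_0\le D$.

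Since $\sigma\le\tau^3$, Lemma B and (8) give, on $\mathcal E$,
$$\theta_0\le C\tau\sqrt\Lambda,\qquad\theta_1\le C\tau^2\Lambda,\qquad\|y_A^1-u_A\|^2\le C\lambda\tau^4\Lambda.$$
Suppose that, on $\mathcal E$, a vector $\hat u$ is supported on $A$ and satisfies
$$|\hat u_i-u_i|\le C|y_i^1-u_i|+|u_i|\mathbf 1\{|u_i|\le3\theta\}\qquad(i\in A).\tag{11}$$
Then $F=y-B\hat u$ satisfies $F-u=B(u-\hat u)+\epsilon'$. As $\mathbb E[Z^2;|Z|\le3\theta]\le C\theta^3$, we obtain
$$\lambda^{-1}\mathbb E[\|F_A-u_A\|^2;\mathcal E]\le C(\tau^2\theta^3+\tau^6\Lambda).\tag{12}$$

**Part (a).** Take $\Lambda=C\ell$ and $\hat u_i=(1-\chi(y_i/\theta_0))\,y_i^1$. By item 3 of Lemma B, $\hat u$ is supported on $A$ and (11) holds with $\theta=\theta_0$. Each $F_j$ has $\mathcal A$-norm at most $D^C$. Lemma C and (12) give the result.

**Part (b).** We flatten a network with two hidden layers by expanding its outer non-linearity, in the spirit of Venturi et al. (2022). Let $n$ be an integer, fixed below, and set $\Lambda=C_2n\ell$. Assume for now that $n\ge C\ell$ and $\Lambda\le\min\{\lambda,\tau^{-2/5}\}$.

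Choose $\Omega=C\ell^2$ so that $\int_{|\omega|>\Omega}|\hat\psi|\le D^{-\kappa-7}$. Choose
$$\theta=C\,\Omega\tau\sqrt\Lambda/n\ \asymp\ \tau\ell^3/\sqrt\Lambda,$$
with a constant large enough that $e\Omega\|y^1-y\|_\infty\le n\theta/2$ on $\mathcal E$. This is possible by item 3 of Lemma B. We have $\theta_1/\theta\le C\tau\Lambda^{3/2}/\ell^3\le1$. So, on $\mathcal E$, the vector $\hat u=\eta_\theta(y^1)$ is supported on $A$. It satisfies (11), because $\eta_\theta$ is Lipschitz and $|\eta_\theta(t)-t|\le|t|\mathbf 1\{|t|\le2\theta\}$. Since $\tau\Lambda^{5/2}\le1$, the right side of (12) is at most $C\tau^5\ell^9\Lambda^{-3/2}$.

Now replace the term $\theta\psi(y_i^1/\theta)$ in $\hat u_i$ by
$$\theta\,\mathrm{Re}\int_{|\omega|\le\Omega}\hat\psi(\omega)\,e^{\mathrm i\omega y_i/\theta}\sum_{k<n}\frac1{k!}\Big(\frac{\mathrm i\omega(y_i^1-y_i)}\theta\Big)^kd\omega.$$
For real $t$, the Taylor remainder of $e^{\mathrm it}$ is at most $(e|t|/n)^n$. On $\mathcal E$, the replacement therefore changes $\hat u_i$ by at most $C\theta(D^{-\kappa-7}+2^{-n})$. It changes each $F_j$ by at most $D^{-5}$.

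Both $\theta$ and $\Omega$ lie in $[D^{-1},D]$. By submultiplicativity, the modified $F_j$ has $\mathcal A$-norm at most $Q=D^{C_3n}$, where $C_3$ does not depend on $C_2$. Choose $C_2$ large enough for Lemma C. This yields width and readout norm at most $D^{C_4n}$, and risk at most $C\tau^5\ell^9\Lambda^{-3/2}$. The additive errors are absorbed because $\tau^5\Lambda^{-3/2}\ge D^{-5/2}$.

Finally, take $n=\lfloor\log S/(C_4\ell)\rfloor$. Then $\Lambda\asymp\log S$, and the hypothesis on $S$ gives the assumed bounds on $n$ and $\Lambda$. $\square$

## E. Proof of Theorem 5

Let $(\hat z,\hat v)$ be drawn from $q(\cdot|x)$, and put
$$J=\frac{\mathbb E\|x-W(\hat z\odot\hat v)\|^2}{2\sigma^2}+\mathbb E\,D_{KL}(q(z|x)\|p(z))+\mathbb E\,D_{KL}(q(v|x)\|p(v)).$$
Then $\Delta(q)=J+\frac D2\log(2\pi\sigma^2)-h(x)$, where $h$ is differential entropy. We have $h(x|u)\le h(x)\le H(v)+h(x|v)$. With Hadamard's determinant inequality, this gives
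$$0\le h(x)-\tfrac D2\log(2\pi e\sigma^2)\le\lambda\log(eK/\lambda)+\tfrac\lambda2\log(1+\sigma^{-2}).$$
For $\sigma\le1/D$, it follows that
$$J-CD\log(1/\sigma)\le\Delta(q)\le J.\tag{13}$$

**Part (a).** Apply (G) with $t=\sqrt D/20$ and take a union bound over supports. For small $c_0$, with probability $1-e^{-cD}$, every $d$ with at most $4s$ non-zero entries satisfies $\|Wd\|^2\ge\|d\|^2/2$. Define
$$e_j=\mu_j-z_j,\qquad b_j=\|e_j\|_j,\qquad\varepsilon_j=\mathbb E_j[\min(z_j^2,e_j^2);\,|A|\le2s]\le1.$$

Given the data, at most $2s$ gates open with probability at least $1/2$. Whichever gates open, an active coordinate of $u-\mu\odot\hat v$ has square at least $\min(z_j^2,e_j^2)$. Hence
$$\mathbb E\|W(u-\mu\odot\hat v)\|^2\ge\frac\rho4\sum_j\varepsilon_j.$$
Given $x$, the variables $\hat z$ and $\hat v$ are independent, so replacing $\hat z$ by $\mu$ does not increase the reconstruction error. Also, $\|a+\sigma\epsilon\|^2\ge\|a\|^2/2-\sigma^2\|\epsilon\|^2$ for every $a$. The Gaussian divergence is at least $\|\mu\|^2/2$, and $\|\mu_j\|_j^2\ge b_j^2/2-1$. Together these give
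$$J\ge\frac\rho{16}\sum_j\Big(\frac{\varepsilon_j}{\sigma^2}+(1+b_j)^2\Big)-CD.\tag{14}$$

Fix $j$, and take the score $T$ with the parameters of Section B for $S=e^{c\lambda}$. By (5) and (7), $|\mathbb E_j[Te_j]|\ge1/2$. Since $|c_i|/\xi_i\le2/r^2$ for $i\ne j$, Lemma A gives $|T|\le D^C(1+\|z\|_\infty)$.

Given $v_j=1$, the event $\mathcal H=\{|A|\le2s,\ \|z\|_\infty\le D\}$ fails with probability at most $2e^{-s}$, since $\lambda=o(s)$. Moreover, $b_j\le S+1=e^{o(s)}$. Hölder's inequality gives
$$\mathbb E_j[|Te_j|;\mathcal H^c]\le b_jD^Ce^{-s/4}\le1/4.$$
Therefore $\mathbb E_j[|e_j|;\mathcal H]\ge D^{-C}$.

For every $t>0$, the event $\mathcal H\cap\{|e_j|>|z_j|\}$ has conditional probability at most $t+\varepsilon_j/t^2$. So its probability is at most $2\varepsilon_j^{1/3}$. Splitting on this event and using Cauchy–Schwarz,
$$D^{-C}\le\varepsilon_j^{1/2}+\sqrt2\,b_j\varepsilon_j^{1/6}\le2(1+b_j)\varepsilon_j^{1/6}.$$
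Thus either $(1+b_j)^2\ge\sigma^{-1/2}$, or $\varepsilon_j\ge D^{-C'}\sigma^{3/2}$. In both cases, the summand in (14) is at least $D^{-C'}\sigma^{-1/2}$. By (13),
$$\Delta(q)\ge\tfrac1{16}D^{-C'}\sigma^{-1/2}-CD\log(1/\sigma).$$
This exceeds $\sigma^{-1/3}$ when $\sigma\le D^{-C''}$, for a large enough constant $C''$.

**Part (b).** Use the clipped network of Section C with $\Lambda=C_\nu\ell$ and $L=\lceil\log_2(1/\sigma)\rceil$, and let $\mu=\eta_{\theta_L}(y^L)$. Open exactly the gates in the support of $\mu$ if there are at most $s$ of them, and open none otherwise. Use variance $\sigma^2$ at open gates and variance $1$ elsewhere.

On $\mathcal E$, Lemma B and (10) show that $\mu$ is supported on $A$, that $|A|\le s$, and that
$$\|\mu\|^2\le C\lambda,\qquad\|W(u-\mu)\|^2\le C\lambda\Lambda\sigma^2\le CD\sigma^2.$$
So the reconstruction term of $J$ is $O(D)$ on $\mathcal E$. There the two divergences total at most $C\lambda+s\log(1/\sigma)+s\log K=O_\nu(D)$.

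Off $\mathcal E$, the integrand of $J$, averaged over $q$, is at most $D^C(1+\|x\|^2)/\sigma^2$. Its contribution is $O(1)$ when $C_\nu$ is large. Hence $J=O_\nu(D)$, and (13) completes the proof. $\square$
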